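# Unbounded Synthesis of Register Transducers over Data Words of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register transducer is a finite-state reactive system that stores data values in finitely many registers. When the number of registers is not fixed in advance, it is undecidable whether such a system realises a given nondeterministic or universal register automaton. We show that the problem becomes decidable, for every specification in monadic second-order logic with order and data equality, under two given bounds on *width*: inputs are assumed to have width at most $a$, and executions are required to have width at most $b$. The width of a word is the largest number of data that occur both before and after some point in time. The total number of data is unbounded, and the environment does not announce which ones it will reuse.

In the same setting, finitely many states and registers suffice as soon as the specification is realised by an infinite machine that, on each admissible input, keeps only finitely many data forever. Without the bound $b$, the problem is undecidable even for $a=0$. The proof reduces synthesis to a finite $\omega$-regular game in which the system decides what to forget.

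## Introduction

Reactive synthesis asks for an algorithm that turns a specification of an infinite interaction into a system satisfying it. For finite sets of signals, Büchi and Landweber [BL69] gave a complete answer. If the specification is written in monadic second-order logic (MSO), one can decide whether a system exists, and finitely many states always suffice.

Signals often carry values from an infinite set, such as client identifiers. Executions are then *data words*. The natural finite systems are *register transducers*, which store a few values, compare them with the input and send them back. Exibard, Filiot and Reynier [EFR21] studied their synthesis from register automata [KF94]. The *unbounded* problem, in which the number of registers of the system is not given, is undecidable for both nondeterministic (NRA) and universal (URA) register automata. It is decidable for deterministic automata with input-driven outputs, whose own registers tell the system what to store. They left open the unbounded problem for NRA that never test their input, and proposed logical specifications as a further direction.

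We solve the unbounded problem for all of MSO under a bound on concurrency. Call a datum *live* at some time if it has already occurred and will occur again. The *width* of a word is the largest number of simultaneously live data. A server that meets infinitely many clients, at most $a$ of which have overlapping lifetimes, sees an input of width at most $a$.

Bounded width makes *satisfiability* a question about finite alphabets, since one can guess which data are live [BHLM14]. A system cannot guess this. It must discard values without knowing whether they will return, and it does not notice when a discarded value does return. Thus it plays a game of imperfect information, in which it chooses what it will be able to observe. Unbounded synthesis asks whether it can win while storing a bounded number of values, for some unknown bound.

**Contributions.** Given an MSO sentence $\varphi$ and integers $a,b$, we ask for a system whose executions, on all inputs of width at most $a$, have width at most $b$ and satisfy $\varphi$. Theorem 1.3 states the following.

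- It is decidable whether a register transducer with this property exists. If so, one with the fewest registers can be computed.
- Such a transducer exists as soon as the task can be done by a machine with infinitely many states and registers that has no *memory leak*, meaning that on each admissible input it keeps only finitely many data forever.

The hypothesis on leaks cannot be removed, and the number of registers needed is not bounded by any function of $a$ and $b$ (Example 1.2). The theorem covers NRA, URA and their Boolean combinations, with arbitrary equality tests on inputs and outputs. Table 1 summarises the situation.

As by-products, we decide separability by deterministic register automata over words of a given width. We also decide unbounded synthesis for test-free NRA, where no width bound has to be supplied, as conjectured in [EFR21].

| Width bounds | NRA | URA | MSO |
|---|---|---|---|
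| None | Undecidable [EFR21] | Undecidable [EFR21] | Undecidable [EFR21] |
| On inputs only | Not studied here | Undecidable (Prop. 5.4) | Undecidable (Prop. 5.4) |
| On inputs and executions | Decidable (Thm. 1.3) | Decidable (Thm. 1.3) | Decidable (Thm. 1.3) |

*Table 1. Existence of a register transducer, with no bound on its number of registers.*

**Related Work.** For a fixed number of registers, synthesis from URA is decidable [KMB18, EFR21], also over ordered domains [EFK22]. Church synthesis from deterministic automata over ordered domains is studied in [EFK21]. Clemente, Lasota and Piórkowski [CLP20] decide timed synthesis and deterministic separability for a fixed number of clocks. Lasota, Lehaut, Parreaux and Piórkowski [LLPP26] show that, without such a bound, timed synthesis is undecidable already for one-clock specifications, and they announce the same for one register. Synthesis from fragments of first-order logic, with no restriction to register transducers, is studied in [BBLS20].

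Words of bounded width are essentially the bounded data words of Bollig, Habermehl, Leucker and Monmege [BHLM14], and we use their encoding into a finite alphabet. They observed that their session automata cannot be made deterministic on data, which is the obstacle described above.

Three other ideas are borrowed. Our finite abstraction follows the composition method [She75]. From Bojańczyk [Boj15] we take the replacement of an unknown bound by an $\omega$-regular condition, with the bound then recovered from a finite-memory strategy. The analysis of stable $\mathcal J$-classes is modelled on factorisation forests [Sim90] and stabilisation monoids [Col09]. What we add is an algebra of forgetting, and a strategy that manages memory online with a number of pieces that depends only on the specification and the width bounds.

## 1. Data Words and Register Transducers

### 1.1. Data Words and Specifications

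Fix a countably infinite set $\mathcal D$ of *data* and a distinguished $d_0\in\mathcal D$. A *data word* is a finite or infinite sequence of pairs (label, datum), with labels from a finite alphabet. Every data word starts with a dummy position $0$, which carries a special label and the datum $d_0$. A *gap* is the space between two consecutive positions. The *width* of a word is the supremum, over its gaps, of the number of data occurring on both sides of the gap.

Let $\Sigma_{\mathrm i}$ and $\Sigma_{\mathrm o}$ be disjoint nonempty finite alphabets. An *input* is an infinite data word with labels in $\Sigma_{\mathrm i}$. A data word is *relational* if its odd positions have labels in $\Sigma_{\mathrm i}$ and its positive even positions have labels in $\Sigma_{\mathrm o}$. Its *input part* consists of position $0$ and the odd positions.

A *specification* is an MSO sentence over positions that uses the order, the labels and the predicate $x\sim x'$, meaning that $x$ and $x'$ carry the same datum. The parity register automata of [EFR21] translate effectively into MSO, under both the nondeterministic and the universal semantics. Indeed, a run is a labelling of positions by transitions, and a register contains the datum of the last position at which it was assigned, or of position $0$.

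We use two classical results. Over a finite alphabet, MSO on finite and infinite words is effectively equivalent to finite and Büchi automata [Büc62]. In a game on a finite graph with an $\omega$-regular winning condition, the winner is computable and has a computable finite-memory winning strategy [BL69].

### 1.2. Implementations

A *machine* has a countable set $Q$ of states with an initial state, a nonempty countable set $R$ of registers, and a transition function
$$\delta:Q\times\Sigma_{\mathrm i}\times 2^R\to Q\times 2^R\times\Sigma_{\mathrm o}\times R.$$
All registers initially contain $d_0$. On reading $(\sigma,d)$ in state $q$, the machine finds the set $E$ of registers that contain $d$. If $\delta(q,\sigma,E)=(q',A,\sigma',r)$, it moves to $q'$, writes $d$ into the registers of $A$, and then outputs $\sigma'$ with the content of $r$. Its *execution* on an input is the relational word that interleaves inputs and outputs. A datum is *stored at time $t$* if it is in some register once all inputs at positions at most $t$ of the execution have been processed.

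A *register transducer* is a machine with $Q$ and $R$ finite. This is the model of [EFR21], with explicit tests. A machine *leaks* on an input if there are infinitely many data, each of which is stored at all sufficiently large times. Register transducers never leak.

### 1.3. The Synthesis Problem

**Definition 1.1.** A machine *$(a,b)$-realises* $\varphi$ if, on every input of width at most $a$, its execution has width at most $b$ and satisfies $\varphi$.

**Example 1.2.** Take $a=1$ and $b=2$, and require each output to repeat the datum just read.

1. Fix $n\ge1$ and ask for the label $\mathsf{yes}$ exactly when the datum equals the one read $n$ inputs earlier. A transducer that stores the last $n$ inputs does this. Fewer registers do not suffice: after $n$ distinct inputs one of them is not stored, and the transducer cannot tell its return from a new datum.
2. Ask for $\mathsf{yes}$ exactly when the datum has occurred before. A machine that stores everything does this. By the same argument, no register transducer does.

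**Theorem 1.3.** *Let $\varphi$ be an MSO sentence and $a,b\in\mathbb N$. The following are equivalent:*

1. *Some register transducer $(a,b)$-realises $\varphi$.*
2. *Some machine $(a,b)$-realises $\varphi$ and leaks on no input of width at most $a$.*

*Given $\varphi$, $a$ and $b$, it is decidable whether they hold. If they do, one can compute a register transducer as in (1) with the least possible number of registers.*

The proof occupies Sections 2–4, where $\varphi,a,b$ are fixed and $W=b+1$.

## 2. Views of an Execution

### 2.1. Bad Words

A *link* of a data word is a pair $(x,x')$ of consecutive occurrences of one datum, with *source* $x$ and *target* $x'$. Up to renaming, a data word is determined by its labels and links. Conversely, any set of pairs $x<x'$ in which each position is at most once a source and at most once a target is the set of links of a data word. We use the two descriptions interchangeably. The width is the largest number of links crossing a gap.

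A relational word is *bad* if it has width at most $W$, its input part has width at most $a$, and

- it is infinite and violates $\varphi$, or
- it is finite and has width exactly $W$.

A machine is *correct* if none of its executions, and no finite prefix of one, is bad.

**Lemma 2.1.** *A machine is correct iff it $(a,b)$-realises $\varphi$.*

*Proof.* Suppose the machine fails on an input of width at most $a$. If the execution has width at most $b$, it violates $\varphi$ and is bad. Otherwise it has a prefix of width exactly $W$, since each position adds at most one link, and this prefix is bad.

Conversely, a bad execution is a failure. The input part of a bad prefix can be extended by new, distinct data to an input of width at most $a$, on which the execution has width greater than $b$. ∎

A *colouring* gives each link a colour in $\{1,\dots,W\}$, so that links crossing a common gap have different colours. By greedy colouring, one exists iff the width is at most $W$. The *code* of a coloured word records, at each position, the label and the colours of the incoming and outgoing links, if any.

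A link of colour $c$ ends at the first later position with incoming colour $c$. Hence the set of codes, the links and the relation $\sim$ are MSO-definable over this finite alphabet. We can therefore compute a nondeterministic finite automaton $\mathcal A$ that accepts exactly the codes of coloured bad words. It has *final* states for finite words and *Büchi* states for infinite words.

### 2.2. A Fixed Number of Registers

The next lemma is the transfer argument of [EFR21, Theorem 4.1].

**Lemma 2.2.** *Given $k\geq1$, it is decidable whether there is a correct machine with $k$ registers. If so, one can compute a correct register transducer with $k$ registers.*

*Proof.* Let $|R|=k$. Consider the game in which Adam repeatedly picks a pair $(\sigma,E)$ and Eve answers with a triple $(A,\sigma',r)$. A relational word is *compatible* with a play if, at all of its positions, the labels, the outcomes of tests and the output data are those that the play prescribes. Eve wins if no bad word is compatible with the play.

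Compatibility is MSO-definable from the play and a code of the word, so this condition is $\omega$-regular. Strategies of Eve correspond to machines with $k$ registers, and winning strategies to correct machines. Apply [BL69]. ∎

### 2.3. Schedules and Explanations

A machine sees only some of the links of its execution. We describe the links that it may have missed.

A *schedule* is a function $f$ from positions to $\mathbb N\cup\{\infty\}$ with $f(x)\ge x$. We say that $x$ is *forgotten* at $f(x)$. A *view* is a word $\pi$ together with a schedule $f$. An *explanation* of the view is a word obtained from $\pi$ by adding links $(x,x')$, called *hidden*, such that $x'$ has an input label and $f(x)<x'$. Each position must still be at most once a source and at most once a target.

A view is *safe* if it has no bad explanation. Increasing the schedule removes explanations, so it preserves safety.

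Let $T$ be a machine as in Theorem 1.3(2). Its *guarded run* on an input follows $T$ as long as the input read so far has width at most $a$. Afterwards, it writes each input datum into all registers and outputs it with a fixed label. No guarded run leaks.

Let $\pi$ be the word produced by a guarded run. Say that $x$ is *held at time $t\ge x$* if $x$ is the last occurrence of its datum up to $t$ and this datum is stored at time $t$. Once a position is not held, it is never held again. Let $f(x)$ be the first time $t\geq x$ at which $x$ is not held, or $\infty$ if there is none. Whether $f(x)\le t$ is known at time $t$.

**Lemma 2.3.**

1. *Only finitely many positions $x$ have $f(x)=\infty$.*
2. *Every output position $t+1$ is the target of a link whose source $x$ satisfies $f(x)>t$.*
3. *The view $(\pi,f)$ and all its finite prefixes are safe.*

*Proof.* Positions held forever carry distinct data that are stored forever, which gives (1). The datum output at $t+1$ is stored at time $t$, which gives (2).

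For (3), let $\rho$ be a bad explanation of $\pi$ or of a prefix, which we also call $\pi$. Hidden links join the data of $\pi$ into chains. Let $h$ map each datum of $\pi$ to the datum of its chain in $\rho$, with $h(d_0)=d_0$. Data in one chain occupy disjoint intervals of time, so $h$ is injective on the data live at any gap. As the input part of $\rho$ has width at most $a$, so does that of $\pi$. Hence $\pi$ was produced by $T$ itself.

We show by induction that, on the input part of $\rho$, the machine $T$ takes the same transitions, with register contents mapped by $h$. Let $d$ be read at position $t$ of $\pi$, and let $d'\ne d$ be stored at time $t-1$. Suppose that $h(d')=h(d)$. Then $d'$ precedes $d$ in their chain. So the last occurrence $x$ of $d'$ is the source of a hidden link with target at most $t$, and $f(x)<t$. This means that $d'$ is not stored at time $t-1$, a contradiction. All tests therefore have the same outcomes.

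Thus $\rho$ is an execution of $T$, or a prefix of one, contradicting Lemma 2.1. ∎

## 3. Blocks

We cut views into pieces and compare the pieces through a preorder of finite index.

### 3.1. Blocks and Their Products

A *block* $u$ consists of the following:

- a nonempty finite sequence of labelled positions;
- *left ports* $1,\dots,\mathsf l(u)$ and *right ports* $1,\dots,\mathsf r(u)$, with $\mathsf l(u),\mathsf r(u)\le W$;
- links, each going from a left port or a position to a later position or a right port, such that each port is on exactly one link and each position is at most once a source and at most once a target;
- a schedule $f$ whose values are positions of $u$ or $\infty$.

A position is *free* if it is not a source, and *kept* if $f(x)=\infty$.

If $\mathsf r(u)<W$ and $x$ is free, $u[x]$ is obtained by adding a last right port and linking $x$ to it. If $\mathsf l(u),\mathsf r(u)<W$, then $u[*]$ is obtained by adding a last left port, a last right port and a link between them. These operations describe a new link that starts in $u$ or passes over it.

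Let $u_1,u_2,\dots$ be a finite or infinite sequence of blocks with $\mathsf r(u_i)=\mathsf l(u_{i+1})$. Let $\gamma(i)$ be an index greater than $i$, or $\infty$. The *product* of the $u_i$ along $\gamma$ joins the blocks port to port. The kept positions of $u_i$ become forgotten at the last position of $u_{\gamma(i)}$, or remain kept if $\gamma(i)=\infty$. We use three special cases:

- In the *concatenation* $uv$, all kept positions remain kept.
- In $u\triangleright v$, the kept positions of $u$ are forgotten at the end of $v$.
- In the *window* $\langle u_1,u_2,\dots\rangle$, those of each $u_i$ are forgotten at the end of $u_{i+1}$, if it exists. Thus $\langle u_1,\dots,u_{n+1}\rangle=\langle u_1,\dots,u_n\rangle\triangleright u_{n+1}$.

A product is *closed* if it has no left port and, when finite, no right port. A closed product is a view, unless it is infinite and some link never ends. In that case we call it safe by convention.

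### 3.2. Summaries

A *scenario* on a block $u$ consists of three choices.

1. Add hidden links. Each starts at a free position or at the left border. It ends at a later position that has an input label and is not yet a target, or at the right border. No position becomes twice a source or twice a target. A hidden link between positions $x<x'$ must satisfy $f(x)<x'$.
2. Colour all links, so that those crossing a common gap or border have different colours.
3. Choose a path of $\mathcal A$ that reads the resulting code.

The *summary* of the scenario records:

- for each border, the state of $\mathcal A$, the colour of each port and the set of colours of the hidden links crossing it;
- whether the path visits a Büchi state;
- the set $P$ of colours of the hidden links that cross both borders;
- the set $K$ of colours of the hidden links from a kept position to the right border.

There are finitely many possible summaries, and those of a given block are computable.

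**Lemma 3.1.** *A closed product of $u_1,u_2,\dots$ along $\gamma$ is unsafe iff there are summaries $s_i$ of the $u_i$ such that:*

1. *consecutive summaries agree on their common border;*
2. *if $c\in K(s_i)$ and $j>i$ is least with $c\notin P(s_j)$, then $\gamma(i)<j$;*
3. *$s_1$ starts in an initial state with no hidden colour, and either the last summary ends in a final state with no hidden colour, or infinitely many summaries visit a Büchi state.*

*Proof.* Given a bad explanation, colour it, take an accepting run of $\mathcal A$, and cut both at the borders.

Conversely, glue scenarios with these summaries, matching hidden links by colour. A hidden link that leaves $u_i$ with colour $c$ ends in the first later $u_j$ with $c\notin P(s_j)$. If its source is not kept in $u_i$, the constraint on the schedule holds automatically. Otherwise that constraint is (2). The glued code is accepted by $\mathcal A$, so every link ends and the resulting word is bad. ∎

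### 3.3. A Preorder on Blocks

The relation $u\preceq v$ says that $v$ is at least as good as $u$ for the system.

**Definition 3.2.** Let $\mathsf l(u)=\mathsf l(v)$ and $\mathsf r(u)=\mathsf r(v)$. By downward induction on $\mathsf r(u)$, we set $u\preceq v$ if:

- **(P1)** for every summary $s$ of $v$, there is a summary $s'$ of $u$ with $K(s')\subseteq K(s)$ that agrees with $s$ in all other components;

and, when $\mathsf r(u)<W$:

- **(P2)** for every free $x'$ in $v$, there is a free $x$ in $u$ with $u[x]\preceq v[x']$;
- **(P3)** for every free kept $x$ in $u$, there is a free kept $x'$ in $v$ with $u[x]\preceq v[x']$;
- **(P4)** if $\mathsf l(u)<W$, then $u[*]\preceq v[*]$.

By induction, $\preceq$ is a decidable preorder. Its equivalence classes are simply called *classes*. The class of $u$ is determined by its numbers of ports, its set of summaries, the two sets of classes of the $u[x]$ for $x$ free and for $x$ free and kept, and the class of $u[*]$. So the same induction gives a computable bound $\nu$ on the number of classes.

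**Lemma 3.3.**

1. *If $u$ and $v$ differ only in their schedules, and that of $u$ is pointwise at most that of $v$, then $u\preceq v$.*
2. *If $u\preceq u'$, $v\preceq v'$ and $\mathsf r(u)=\mathsf l(v)\le\mathsf r(v)$, then $uv\preceq u'v'$ and $u\triangleright v\preceq u'\triangleright v'$.*
3. *If a closed product of the $u_i$ is safe and $u_i\preceq v_i$ for all $i$, then the product of the $v_i$ along the same $\gamma$ is safe.*

*Proof.* For (1), every scenario on $v$ is a scenario on $u$, and every position kept in $u$ is kept in $v$. This gives (P1). The other conditions follow by induction, with $x=x'$.

For (2), let $\circ$ be either operation. A summary of $u'\circ v'$ comes from summaries $s_1$ of $u'$ and $s_2$ of $v'$ that agree on the common border and satisfy $K(s_1)\subseteq P(s_2)$. Conversely, any such pair can be glued. The glued summary has $P=P(s_1)\cap P(s_2)$. Its set $K$ is $K(s_1)\cup K(s_2)$ for concatenation and $K(s_2)$ for $\triangleright$. Applying (P1) to both halves therefore gives (P1) for the product.

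We prove (P2)–(P4) by downward induction on $\mathsf r(v)$. If $\mathsf r(v)<W$, then also $\mathsf r(u)=\mathsf l(v)<W$, and
$$(u\circ v)[x]=\begin{cases}u[x]\circ v[*]&\text{if }x\text{ is in }u,\\ u\circ v[x]&\text{if }x\text{ is in }v,\end{cases}\qquad (u\circ v)[*]=u[*]\circ v[*].$$
In each case the right factor still has at least as many right ports as left ports. So we can answer a position inside its own factor and apply the induction hypothesis. For (P3), note that the kept positions of $u\circ v$ are those kept in either factor for concatenation, and those kept in $v$ for $\triangleright$.

Item (3) follows from (P1) and Lemma 3.1, whose conditions are preserved when the sets $K$ shrink. ∎

By (3), safety of a closed product depends only on $\gamma$ and on the classes of its factors.

### 3.4. Sliding Windows

For $m\le W$, let $M_m$ be the set of classes of blocks with $m$ left and $m$ right ports. By Lemma 3.3(2), it is a finite partially ordered semigroup under concatenation, with a second monotone operation $\triangleright$.

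Lemma 3.3(1) gives a rule that we call *comparison of schedules*. If two terms have the same operands in the same order, and the first forgets each operand no later than the second does, then the first is $\preceq$ the second. For closed infinite products, safety of the first implies safety of the second.

We use Green's relations $\mathcal J,\mathcal R,\mathcal L$ in $M_m$, and the following standard facts about finite semigroups [Pin86].

- If $st\mathrel{\mathcal J}s$ then $st\mathrel{\mathcal R}s$. If $st\mathrel{\mathcal J}t$ then $st\mathrel{\mathcal L}t$.
- If $s\mathrel{\mathcal J}t$, there is $z$ with $s\mathrel{\mathcal R}z\mathrel{\mathcal L}t$.
- If $e$ is idempotent, the elements of $eM_me$ that are $\mathcal J$-equivalent to $e$ form a group with identity $e$.

A finite or infinite sequence $y_0,y_1,\dots$ is *smooth* in a $\mathcal J$-class $J$ if all $y_n$ and all products $y_0\cdots y_n$ belong to $J$. The class $J$ is *stable* if it contains an idempotent $e$ with $e(e\triangleright e)e=e$.

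The next lemma shows that a smooth sequence in a stable class can be processed at no loss while keeping only its first element and its latest one.

**Lemma 3.4.** *Let $y_0,y_1,\dots$ be smooth in $J$.*

1. *If $J$ is stable, then $y_0\langle y_1,\dots,y_n\rangle\succeq y_0y_1\cdots y_n$ for all $n\geq1$ in the range of the sequence.*
2. *Suppose the sequence is infinite. Let $e\in J$ be idempotent, and let $z\mathrel{\mathcal R}y_0$ satisfy $ze=z$. Let $p$ be a possibly empty concatenation of blocks such that $p\,z\langle e,e,\dots\rangle$ is closed and safe. Then $p\,y_0\langle y_1,y_2,\dots\rangle$ is safe.*

*Proof.* Take any idempotent $e\in J$ and any $z\mathrel{\mathcal R}y_0$ with $ze=z$. We first find elements $\alpha_n,\beta_n$ such that, for $n\ge1$,
$$y_0=z\alpha_0,\qquad y_n=\beta_ne\alpha_n,\qquad \alpha_{n-1}\beta_n=e.\tag{$*$}$$
Auxiliary multipliers below may be an adjoined identity.

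Write $y_0=zs_0$, and put $\alpha_n=es_0y_1\cdots y_n$. Then $e\alpha_n=\alpha_n$ and $z\alpha_n=y_0\cdots y_n\in J$, so $\alpha_n\in J$. Hence $\alpha_n\mathrel{\mathcal R}e$ and, for $n\ge1$, $\alpha_n\mathrel{\mathcal L}y_n$. Choose $s,t$ with $\alpha_ns=e$ and $y_n=t\alpha_n$, and put $\beta_n=y_ns$. Then $\alpha_{n-1}\beta_n=\alpha_ns=e$ and $\beta_ne\alpha_n=t\alpha_nse\alpha_n=te\alpha_n=y_n$. This proves $(*)$.

For (2), substitute $(*)$ in the two products. They become
$$p\,z\,\langle\alpha_0\beta_1,\;e,\;\alpha_1\beta_2,\;e,\dots\rangle\quad\text{and}\quad p\,z\,\alpha_0\langle\beta_1e\alpha_1,\;\beta_2e\alpha_2,\dots\rangle,$$
which have the same operands. On the right, $\alpha_0$ is never forgotten, and $\beta_n$, the $n$th copy of $e$ and $\alpha_n$ are forgotten at the end of $\alpha_{n+1}$. On the left, all of them are forgotten earlier. Comparison of schedules gives (2).

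For (1), let $e$ witness stability, and choose $z$ with $y_0\mathrel{\mathcal R}z\mathrel{\mathcal L}e$, so that $ze=z$. Let $w_j=\langle e,\dots,e\rangle$ have $j$ operands. Comparison of schedules gives
$$e(e\triangleright e)=e(e\triangleright ee)\succeq e(e\triangleright e)e=e.$$
We deduce that $ew_j\succeq e$ for all $j$. This is clear for $j=1$, and by induction
$$ew_{j+1}=ee(w_j\triangleright e)\succeq e\big((ew_j)\triangleright e\big)\succeq e(e\triangleright e)\succeq e.$$
Finally, the same comparison as for (2) yields
$$y_0\langle y_1,\dots,y_n\rangle\succeq z\langle\alpha_0\beta_1,e,\dots,\alpha_{n-1}\beta_n,e\rangle\alpha_n=zew_{2n}\alpha_n\succeq z\alpha_n=y_0\cdots y_n.\qquad∎$$

## 4. Unbounded Synthesis: The Forgetting Game

### 4.1. The Game

A *list* is a sequence of blocks $(u_1,\dots,u_n)$ whose concatenation is defined and closed. The *initial list* has a single block, consisting of the dummy position, which is kept. Lists change by two kinds of operations.

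An *extension* has a label and, optionally, a *source*, which is a free position $x$ of some $u_i$. It appends a block consisting of one kept position with that label. If there is a source, it also replaces $u_i$ by $u_i[x]$ and each $u_j$ with $i<j\le n$ by $u_j[*]$, and the new block gets one left port linked to its position.

A *merge at $i$* is allowed when $\mathsf r(u_i)\le\mathsf r(u_{i+1})$. A *keeping* merge replaces $u_i,u_{i+1}$ by $u_iu_{i+1}$. A *forgetting* merge replaces them by $u_i\triangleright u_{i+1}$.

Start from the one-position blocks and close under $u[x]$, $u[*]$, $uv$ and $u\triangleright v$, discarding any block equivalent to one already found. This computes a finite set of *representatives*. In the game, every block is replaced by its representative after each operation.

Let $H=2W(\nu+1)$. The *forgetting game* starts from the initial list. Each round has three steps.

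1. Adam makes an extension with an input label, with or without a source.
2. Eve makes an extension with an output label and a kept source.
3. Eve makes any number of merges. She loses if the resulting list has more than $H$ blocks.

The list is checked after each extension. If its concatenation is unsafe, Eve loses. Otherwise, if some block has $W$ right ports, she wins. In particular, extensions are always defined while the play continues.

Eve wins an infinite play if there are an index $i$ and a moment after which:

- there is no merge at a smaller index, and no extension has its source in the first $i$ blocks;
- there are infinitely many forgetting merges at $i$;
- the *limit* is safe.

To define the limit, let $u_1,\dots,u_i$ be the first $i$ blocks at that moment. Let the subsequent merges at $i$ have operations $\circ_1,\circ_2,\dots$ and right operands $c_1,c_2,\dots$. The limit is the infinite product
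$$u_1\cdots u_{i-1}\big(\cdots((u_i\circ_1c_1)\circ_2c_2)\cdots\big).$$
In it, the kept positions of each of $u_i,c_1,c_2,\dots$ are forgotten at the end of the next $c_j$ for which $\circ_j$ is $\triangleright$.

The arena is finite and computable. By Lemma 3.1, the winning condition is MSO-definable on the sequence of lists and operations. Hence the winner is computable.

### 4.2. From a Winning Strategy to a Transducer

**Proposition 4.1.** *If Eve wins the forgetting game, there is a correct register transducer.*

*Proof.* Fix a finite-memory winning strategy. By Lemma 2.2, it suffices to build a correct machine with finitely many registers. It may have infinitely many states.

*The machine.* It simulates a play with current list $(u_1,\dots,u_n)$. It also maintains a *real list* $(v_1,\dots,v_n)$ with $u_j\preceq v_j$, in which blocks are never replaced by representatives. The concatenation of the real list is a view of the execution so far. The machine stores the datum of every free kept position of this view.

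On reading an input, it extends the real list. If the datum is that of a free kept position, it uses this position as source. Otherwise it uses no source. By (P2) and (P4), this extension can be matched by a move of Adam that preserves $u_j\preceq v_j$.

By (P3) and (P4), Eve's answer can be matched by an extension of the real list with a free kept source. The machine outputs Eve's label with the datum of that source. It then performs Eve's merges on the real list, which preserves $u_j\preceq v_j$ by Lemma 3.3(2).

*The execution explains the view.* We show by induction that every link of the view is a link of the execution, and that every missing link $(x,x')$ ends at an input and satisfies $f(x)<x'$. This invariant implies that a free kept position is the last occurrence of its datum, so the links that the machine adds are correct. If it adds no link although the input datum has occurred before, the last occurrence is free and so is not kept. It was therefore forgotten before the current position. Merges only decrease the schedule, so they preserve the invariant.

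*Correctness.* At each check, the game list is safe. By Lemma 3.3(3) so is the real list, and hence the current prefix of the execution is not bad.

If the play stops, some block has $W$ right ports, so some prefix of the execution has width exactly $W$. That prefix is not bad, so its input part has width greater than $a$. No continuation can then be bad, and the machine may behave arbitrarily.

If the play is infinite, the limit of the real lists is the view of the whole execution. Its factors dominate those of the limit of the play, so it is safe by Lemma 3.3(3). Hence the execution is not bad.

*The number of registers.* Let $N$ be the number of pairs formed by a game list and a memory state of the strategy. Call *$i$-reset* a forgetting merge at $i$ or any merge at a smaller index.

Consider a stretch of a play with no $i$-reset. If more than $N$ complete rounds of it contained a merge at $i$, two of these rounds would begin with the same pair. Adam could repeat forever the rounds from the first up to, but excluding, the second. The resulting play would have infinitely many merges at $i$ and finitely many $i$-resets, so Eve would lose it. A round has at most $H+1$ merges. Thus the stretch has at most $C=(N+2)(H+1)$ merges at $i$.

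We claim that the $i$th real block always has at most $B_i=(C+1)^{H+2-i}$ kept positions. This is clear for $i=H+2$, and we proceed downwards. When the $i$th block is created, it has one kept position. After an $i$-reset, it has those of the former $(i+1)$th block, so at most $B_{i+1}$. Until the next reset, at most $C$ merges each add at most $B_{i+1}$ more. This proves the claim, and $(H+2)B_1$ registers suffice. ∎

### 4.3. From a Machine without Leaks to a Winning Strategy

**Proposition 4.2.** *If some correct machine $T$ leaks on no input of width at most $a$, then Eve wins the forgetting game.*

Eve cannot simply copy what $T$ forgets. The machine may forget its data at many unrelated times, whereas she has only $H$ blocks. She will use its schedule only to justify a more regular one.

*Proof.* Eve builds a guarded run of $T$, with view $(\pi,f)$ as in Lemma 2.3. Each extension adds one position to $\pi$, so each block of the list accounts for an interval of positions.

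She divides the list into *groups* of one or two consecutive blocks. For a group $G$, let $\mathrm{val}(G)$ be the concatenation of its blocks. Let $\mathrm{sim}(G)$ be the block cut out of the current view on the interval of $G$. In this block, links that cross a border give ports, numbered in the order of their targets, and values of $f$ beyond the interval become $\infty$. Eve also records a *declared* class $\mathrm{dec}(G)$. At the end of each round she ensures two invariants.

- **(I1)** $\mathrm{sim}(G)\preceq\mathrm{dec}(G)\preceq\mathrm{val}(G)$.
- **(I2)** If $G$ has two blocks $u,u'$, there is a sequence $y_0,\dots,y_n$ with $n\ge1$, smooth in a stable $\mathcal J$-class of some $M_m$, such that
$$\mathrm{dec}(G)=y_0\cdots y_n,\qquad u\succeq y_0,\qquad u'\succeq\langle y_1,\dots,y_n\rangle.$$

For $u\in M_m$, let $\mathrm{depth}(u)$ be the number of $z\in M_m$ with $u\le_{\mathcal J}z$. For a class with $\mathsf l(u)\ne\mathsf r(u)$, let $\mathrm{depth}(u)=\nu+1$. The *rank* of $u$ is the pair $(\mathsf r(u),\mathrm{depth}(u))$, ordered lexicographically. The rank of a group is that of its declared class.

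*Extensions.* The initial position, and each new position, forms a new group with $\mathrm{dec}=\mathrm{val}$. It satisfies (I1) by Lemma 3.3(1).

Suppose Adam picks a source $x'$ in a group $G$. By (P2), there is a free $x$ with $\mathrm{sim}(G)[x]\preceq\mathrm{val}(G)[x']$. Eve feeds the run the datum of $x$, with Adam's label. If Adam picks no source, she feeds it a datum that has never occurred.

By Lemma 2.3(2), the output of the run is linked to a position that is free and kept in some $\mathrm{sim}(G)$. Eve plays the output label, with the source in $\mathrm{val}(G)$ given by (P3).

An extension *hits* the group containing its source and all existing groups to the right of it. By (P4) and Lemma 3.3(2), the relation $\mathrm{sim}\preceq\mathrm{val}$ still holds for these groups. Eve sets $\mathrm{dec}=\mathrm{val}$ for them. Their ranks increase, since they gain a right port.

After the two extensions, she turns each hit group of two blocks into one block by a keeping merge. This is allowed: the two blocks had equally many right ports, and whenever the first gains one, so does the second. Both invariants now hold.

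*Absorptions.* As long as some group $G$ has rank at most that of its right neighbour $G'$, Eve takes the leftmost such $G$ and lets it *absorb* $G'$.

She first turns $G'$ into a single block $c$, by a keeping merge if needed. Write $d=\mathrm{dec}(G)$ and $d'=\mathrm{dec}(G')$, so that $c\succeq d'$. Let $s$ be the block cut out of the view on the union of the two intervals. By Lemma 3.3,
$$s\preceq\mathrm{sim}(G)\,\mathrm{sim}(G')\preceq dd'.$$
There are two cases.

- **Jump.** Some class $d''$ with $s\preceq d''\preceq dd'$ has greater rank than $d$. Eve joins all blocks of the two groups by keeping merges and declares $d''$.

- **Smooth step.** There is no such class. In particular, $dd'$ has rank at most that of $d$, so $\mathsf r(d)=\mathsf r(d')=m$ for some $m$. Then $d'\in M_m$. Since $\mathrm{depth}(d)\le\mathrm{depth}(d')$, also $d\in M_m$. Moreover,
$$\mathrm{depth}(d)\le\mathrm{depth}(d')\le\mathrm{depth}(dd')\le\mathrm{depth}(d).$$
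As $dd'\le_{\mathcal J}d,d'$, all three elements lie in one $\mathcal J$-class $J$. Eve declares $dd'$ and proceeds as follows.
  - If $J$ is not stable, $G$ has one block by (I2). She joins it to $c$ by a keeping merge.
  - If $J$ is stable and $G$ has one block, she makes no merge, and $c$ becomes the second block of $G$.
  - If $J$ is stable and $G$ has two blocks, she joins the second to $c$ by a forgetting merge.

In the last two subcases, (I2) holds with the sequence $d,d'$, or with the previous sequence extended by $d'$. Then (I1) follows from Lemma 3.4(1). In the other cases, the invariants follow from Lemma 3.3(2).

When no absorption is possible, ranks strictly decrease from left to right. There are then at most $W(\nu+1)$ groups, and so at most $H$ blocks.

At each check, the concatenation of the blocks $\mathrm{sim}(G)$ is a prefix of $\pi$ with a schedule at least $f$. It is safe by Lemma 2.3(3), so the list is safe by Lemma 3.3(3). Thus Eve never loses in finite time.

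*Infinite plays.* Let $j$ be least such that the $j$th group absorbs infinitely often. Eventually, the first $j$ groups are never absorbed, and we call the $j$th one $G$. The rank of $G$ never decreases, and it increases at each hit or jump. So eventually $G$ is never hit and makes only smooth steps. From then on, no extension has its source in the first $j$ groups, and the first $j-1$ groups do not change. Let $p$ be the concatenation of their blocks.

After its last creation, hit or jump, and the merges that go with it, $G$ is a single block with some declared class $y_0$. Let $y_1,y_2,\dots$ be the declared classes of the groups that it absorbs afterwards. The sequence $y_0,y_1,\dots$ is smooth in one $\mathcal J$-class $J$.

Let $s_n\preceq y_n$ be the corresponding simulated blocks: $s_0$ for $G$ at that time, and $s_n$ for the $n$th group when it is absorbed. Since $G$ is not hit again, no later link affects them. They are therefore also the blocks cut out of the infinite view on their intervals.

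By Ramsey's theorem, there are an idempotent $e\in J$ and indices $n_0<n_1<\cdots$ such that
$$y_{n_{q-1}+1}\cdots y_{n_q}=e\qquad\text{for all }q\ge1.$$
This property is preserved when we pass to a subsequence of the indices. Let $E_q=s_{n_{q-1}+1}\cdots s_{n_q}\preceq e$, and let $I_q$ be the interval that it covers. By Lemma 2.3(1), we can choose the subsequence so that
$$f(I_q)\subseteq I_q\cup I_{q+1}\qquad\text{for all }q\ge1.\tag{$\dagger$}$$
Put $z=y_0\cdots y_{n_0}$ and $Z=s_0\cdots s_{n_0}\preceq z$. Then $z\mathrel{\mathcal R}y_0$. After dropping the first index, we also have $ze=z$.

*The class $J$ is stable.* Put $e'=e(e\triangleright e)e\preceq e$. Consider the absorption of $y_{n_4}$, where the product $dd'$ equals $z$. By $(\dagger)$ and Lemma 3.3, the block $s$ considered in this absorption satisfies
$$s\preceq Z\,E_1(E_2\triangleright E_3)E_4\preceq ze'\preceq z.$$
The absorption was not a jump, so $\mathrm{depth}(ze')\le\mathrm{depth}(z)$. Hence $ze'\in J$, and therefore $e'\in J$.

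So $e'$ lies in the finite group with identity $e$, and $(e')^q=e$ for some $q\ge2$. From $e'\preceq e$ we get $e=(e')^q\preceq e'e^{q-1}=e'$. Thus $e'=e$, and $J$ is stable.

*The limit is safe.* Since $J$ is stable, $G$ has two blocks from the absorption of $y_1$ onwards. The first is a fixed block $u\succeq y_0$. The second undergoes a forgetting merge at every later absorption. So its index eventually satisfies the first two winning conditions. From a late enough moment, the limit is
$$p\,u\,\langle u',c_{n+1},c_{n+2},\dots\rangle,$$
where $u'\succeq\langle y_1,\dots,y_n\rangle$ and $c_q\succeq y_q$ for $q>n$.

Now take the simulated blocks of the first $j-1$ groups, followed by $Z\langle E_1,E_2,\dots\rangle$. By $(\dagger)$, this product is $\pi$ with a schedule at least $f$, so it is safe. By Lemma 3.3(3), $p\,z\langle e,e,\dots\rangle$ is safe. By Lemma 3.4(2), so is
$$p\,y_0\langle y_1,y_2,\dots\rangle=p\,y_0\big\langle\langle y_1,\dots,y_n\rangle,y_{n+1},\dots\big\rangle.$$
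A last application of Lemma 3.3(3) shows that the limit is safe. Eve wins the play. ∎

### 4.4. Proof of Theorem 1.3

Condition (1) implies (2), since register transducers do not leak. By Lemma 2.1 and Proposition 4.2, (2) implies that Eve wins the forgetting game. By Proposition 4.1, this implies (1). The winner of the game is computable. When it is Eve, applying Lemma 2.2 for $k=1,2,\dots$ produces a transducer with the fewest registers. ∎

## 5. Consequences and Limits

### 5.1. Machines That May Leak

A simpler game detects the specifications that can be realised when leaks are allowed.

**Proposition 5.1.** *Given $\varphi,a,b$, it is decidable whether some machine $(a,b)$-realises $\varphi$.*

*Proof.* Forbid forgetting merges, and require infinitely many keeping merges at $i$ in the winning condition. If Eve wins this game, the construction of Proposition 4.1 gives a correct machine with infinitely many registers.

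Conversely, given a correct machine, Eve simulates its ordinary run with the schedule $f\equiv\infty$. These views have no explanation but themselves, so they are safe. She treats each block as a group, handles extensions as in Proposition 4.2, and merges whenever she can. At most $W$ blocks remain after each round.

Let $i$ be the least index at which merges recur. The number of right ports of the $i$th block eventually never decreases, so it is eventually constant. From then on, no source lies in the first $i$ blocks. The limit dominates the simulated execution factor by factor, so it is safe. ∎

### 5.2. Deterministic Separability

**Corollary 5.2.** *Given $a$ and MSO sentences $\varphi_1,\varphi_2$ over finite data words, it is decidable whether some deterministic register automaton, with any number of registers, accepts all models of $\varphi_1$ of width at most $a$ and rejects all models of $\varphi_2$ of width at most $a$.*

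*Proof.* First check that the word consisting of the dummy position alone does not satisfy both sentences. Then specify that each output repeats the datum just read. Its label must be $\mathsf{yes}$ if the input so far satisfies $\varphi_1$, and $\mathsf{no}$ if it satisfies $\varphi_2$. On inputs of width at most $a$, such executions have width at most $a+1$.

Every finite word of width at most $a$ extends to an input of width at most $a$. So a separating automaton, given one more register for the current datum, yields a transducer that $(a,a+1)$-realises the specification. Conversely, such a transducer yields a separating automaton that remembers its last output label. Apply Theorem 1.3. ∎

### 5.3. Test-Free Specifications

An NRA is *test-free* [EFR21] if its input transitions make no test, and each output transition only checks that the datum equals the content of one register, without assigning. For this class, the width bounds can be read off the automaton.

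**Corollary 5.3.** *It is decidable whether a test-free NRA is realised, on all inputs, by some register transducer.*

*Proof.* Let the automaton have $k$ registers. We show that it is realisable iff it is $(0,k)$-realisable by a register transducer.

Consider an accepted execution on an input of width $0$. A datum that is live at a gap can recur only as an output. Since it is never input again, it must be in a register of the accepting run at that gap. So the execution has width at most $k$.

Conversely, let $T$ be a transducer that $(0,k)$-realises the specification. Let $T'$ always take the transition that $T$ takes for $E=\varnothing$. The execution of $T'$ on any input is the image, under a map $\mathcal D\to\mathcal D$ fixing $d_0$, of the execution of $T$ on an input of width $0$ with the same labels. Such maps preserve accepting runs of a test-free automaton. Hence $T'$ realises the specification on all inputs. ∎

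### 5.4. The Bound on Executions Is Needed

With no width bound at all, the problem is undecidable by [EFR21, Theorems 3.1 and 3.3]. A variant of their reduction for URA shows that restricting the environment is not enough.

**Proposition 5.4.** *It is undecidable whether, given a URA, some register transducer satisfies it on all inputs of width $0$.*

*Proof.* Universality of NRA over finite data words is undecidable [NSV04]. Given such an automaton $A$, require the output to have the form $\mathsf{idle}^n\,u\,\#^\omega$, for some $n$ and some $u\notin L(A)$. The data attached to the new labels $\mathsf{idle}$ and $\#$ are irrelevant. A URA expresses this by checking the labels and running the dual of $A$ on $u$.

If $A$ is universal, no execution satisfies the specification. Otherwise, fix $u\notin L(A)$, and let $n$ be the number of its data other than $d_0$. A transducer can keep $d_0$, store its first $n$ inputs while idling, and then output a renamed copy of $u$ followed by $\#^\omega$. On an input of width $0$, the stored data are distinct, so this copy is not in $L(A)$. ∎

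## Conclusion

Once the widths of inputs and executions are bounded, both parts of the Büchi–Landweber theorem have a counterpart for data words. Synthesis of register transducers from MSO is decidable, and a finite implementation exists whenever there is an infinite one without memory leaks.

Our procedure is non-elementary. This is unavoidable for MSO, even without data [Sto74], but we have not determined the complexity for specifications given as register automata. Two further questions are how fast memory must grow when no register transducer exists, and which restrictions would give a similar theorem for ordered data.
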